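\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}

\begin{document}

\title{Time-Entanglement QKD: A Short Proof of the\\
Maximal Secrecy Rate Formula under Gaussian Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

%%------------------------------------------------------------------
\begin{abstract}
In time-entanglement quantum key distribution, Alice and Bob build a key
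from their two measurements of one photon arrival time. We consider the
model of Boutros and Soljanin. The arrival time is uniform in a frame, the
detectors add independent Gaussian jitters of variance $\sigma^2$, and the
frame is kept only if both measurements lie inside it. Those authors found
the likelihoods, the a posteriori probabilities, and the maximal secrecy
rate $I(X;Y)$ of this channel, together with a log formula for the rate at
small noise. This paper gives short, self-contained proofs of these
results. The exact formulas are read off a single joint density. The log
formula follows from the non-negativity of relative entropy and the
Cauchy--Schwarz inequality, and it comes with an explicit error term. For a
frame of unit length and $\sigma<1/2$, the rate is within
$(2+\sqrt2)\sigma/(1-2\sigma)$ nats of $-\frac12\log(4\pi e\sigma^2)$.
\end{abstract}

%%------------------------------------------------------------------
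\section{Introduction}

Quantum key distribution (QKD) supplies two distant parties, Alice and Bob,
with correlated measurements, which they turn into a common secret key by
public discussion. In time-entanglement QKD (TE-QKD), the measured quantity
is the arrival time of a pair of entangled photons. Time is cut into frames
and frames are cut into bins, as in pulse position modulation (PPM), so one
pair can yield several key bits. See \cite{Zhong2015} for an experiment and
\cite{DS2023} for an overview.

The number of bits per pair is limited by detector jitter, which makes the
two recorded times differ. When the eavesdropper sees the public discussion
and nothing else, the figure of merit is the mutual information between
Alice's and Bob's observations \cite[Ch.~22.3]{EK2011}. Birnie, Cheng, and
Soljanin \cite{BCS2022} approximated it with a discrete channel driven by
the difference of the two jitters. An exact treatment must also deal with
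the frame borders. A photon recorded outside the frame is lost, and
conditioning on the absence of such a loss distorts the laws of both the
arrival time and the noise.

Boutros and Soljanin \cite{BS2023} gave this exact treatment. Their three
theorems determine the channel likelihoods, the {\em a posteriori}
probabilities, and the maximal secrecy rate $I(X;Y)$. Their Corollary~2
states that, for a unit frame and a jitter variance $1/\gamma$, this rate
behaves like $\frac12\log\frac{\gamma}{4\pi e}$ as $\gamma\to\infty$.
Recent work on coded TE-QKD \cite{ALB2026} quotes the rate and its log
formula from \cite{BS2023}, and we know of no other proof.

The derivation in \cite{BS2023} passes through a chain of conditional
densities of the jitter-free arrival time, linked by Bayes' rule. The log
formula takes considerably more work. It uses a five-part lemma on Gaussian
tails, pointwise estimates of an integral with no closed form, and a split
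of the frame into an interior and two shrinking border layers. The final
computation is omitted there for reasons of space.

This paper proves the same statements without these steps. We condition
only once, on the joint density of the two measurements, and obtain every
exact formula as a marginal or as a ratio of marginals. For the log
formula, we do not approximate any density. The distortion caused by the
borders enters the rate through the \emph{difference} of two relative
entropies. Their \emph{sum} is at most $\log(1/P)$, where $P$ is the
probability of keeping the frame, so the difference is small as well. What
remains is the mean of a quadratic function of the jitters, which one
application of the Cauchy--Schwarz inequality controls.

The tools are classical. The cost $\log(1/P)$ of conditioning on an event
of probability $P$ was used by Csisz\'ar \cite{Csiszar1984} and by Marton
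\cite{Marton1996}; see \cite[Th.~5 and Rem.~8]{NS2020} for its history. The
conditional independence of the two measurements given the arrival time is
also the starting point of \cite{BS2023}. Both \cite{BCS2022} and
\cite{BS2023} point out that the effective noise is the difference of the
jitters. Our contribution is the shorter argument and the explicit bound
that it gives.

Sec.~\ref{sec_notation} fixes the notation and summarizes the results, and
Sec.~\ref{sec_model} recalls the model. Sec.~\ref{sec_corr} derives the
joint density and the channel laws. Sec.~\ref{sec_rates} treats the maximal
secrecy rate and its log formula.

%%------------------------------------------------------------------
\section{Notation and Main Contributions \label{sec_notation}}

Logarithms are natural, so information is measured in nats unless bits are
specified. We write $\Z_N=\{0,\dots,N-1\}$, $[a,b[$ for a half-open
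interval, and $\one_A$ for the indicator of an event $A$. The centered
Gaussian density of variance $s^2$ and the Gaussian tail function are
\[
\phi_s(t)=\frac{1}{\sqrt{2\pi s^2}}\,e^{-\frac{t^2}{2s^2}},
\qquad
Q(x)=\int_x^\infty\phi_1(t)\,dt .
\]
Differential entropy is denoted by $h$. Big $\mathcal{O}$ and $\sim$ refer
to the limit $\sigma\to0$. We use the fact that relative entropy is
non-negative: $\int a\log(a/b)\ge0$ for any two probability densities $a$
and $b$ \cite[Ch.~8]{CT2006}.

Theorems~\ref{th_lik}--\ref{th_capa} and
Corollaries~\ref{cor_pij}--\ref{cor_log} below are the results with the
same numbers in the arXiv version of \cite{BS2023}. No result of that paper
is used in our proofs. For the model of Sec.~\ref{sec_model}, we obtain the
following.
\begin{itemize}
\item The likelihoods, the transition probabilities, and the
{\em a posteriori} probabilities follow from Lemma~\ref{lem_joint} for
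every $\sigma>0$ and every number of bins, see Theorem~\ref{th_lik},
Corollary~\ref{cor_pij}, and Theorem~\ref{th_app}.
\item The same lemma gives the exact maximal secrecy rate for every
$\sigma>0$, see Theorem~\ref{th_capa}.
\item For a unit frame and $\sigma<1/2$, the log formula holds with an
explicit error bound, see Theorem~\ref{th_bound}. This replaces the error
$\mathcal{O}(\sigma^\alpha)$, $\alpha<1$, of \cite{BS2023} by
$\mathcal{O}(\sigma)$, see Corollary~\ref{cor_log}.
\item For a unit frame and $\sigma<1/2$, the proof also covers i.i.d.\
non-Gaussian jitters, provided the log-density of their difference has
finite variance, see Proposition~\ref{prop_general}.
\end{itemize}
We do not revisit the error-rate expansions or the codes of \cite{BS2023}.

%%------------------------------------------------------------------
\section{Channel Model \label{sec_model}}

A frame is the interval $[0,N[$, made of $N$ bins of unit width. Alice and
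Bob record the times
\begin{equation}
\label{equ_model}
\tX=U+Z_1,\qquad \tY=U+Z_2,
\end{equation}
where $U,Z_1,Z_2$ are independent, $U$ is uniform on $[0,N[$, and the
jitters $Z_1,Z_2$ are $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$. The
signal-to-noise ratio is $\gamma=1/\sigma^2$. The event that both frames
are valid, and its probability, are
\[
\V=\{\tX\in[0,N[,\ \tY\in[0,N[\,\},\qquad P=\pr(\V).
\]
The pair $(X,Y)$ is distributed as $(\tX,\tY)$ conditioned on $\V$, and the
bin numbers are $\hX=\lfloor X\rfloor$ and $\hY=\lfloor Y\rfloor$. Thus,
expectations involving $X$ and $Y$ include the conditioning on $\V$.
Expectations involving $U$, $Z_1$, and $Z_2$ do not, unless it is written.

Given $U=u$, a recorded time falls in bin $i\in\Z_N$ with probability
$q_i(u)$, and in the frame with probability $q(u)$, where
\begin{align}
q_i(u)&=\int_i^{i+1}\phi_\sigma(x-u)\,dx
=Q\Bigl(\frac{i-u}{\sigma}\Bigr)-Q\Bigl(\frac{i+1-u}{\sigma}\Bigr),
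\label{equ_qi}\\
q(u)&=\int_0^{N}\phi_\sigma(x-u)\,dx
=Q\Bigl(\frac{-u}{\sigma}\Bigr)-Q\Bigl(\frac{N-u}{\sigma}\Bigr).
\label{equ_q}
\end{align}
We denote by $g=\phi_{\sqrt2\sigma}$ the density of the jitter difference
$Z_2-Z_1$.

%%------------------------------------------------------------------
\section{Joint Law of the Raw Keys \label{sec_corr}}

All the exact formulas of this paper come from the next lemma.

\begin{lemma}
\label{lem_joint}
For $x,y\in[0,N[$, the density of $(X,Y)$ is
\begin{equation}
\label{equ_joint}
p(x,y)=\frac{1}{NP}\int_0^N\phi_\sigma(x-u)\,\phi_\sigma(y-u)\,du
=\frac{g(y-x)\,w(x,y)}{NP},
\end{equation}
where
\begin{equation}
\label{equ_w}
w(x,y)=Q\Bigl(\frac{0-(x+y)/2}{\sigma/\sqrt2}\Bigr)
-Q\Bigl(\frac{N-(x+y)/2}{\sigma/\sqrt2}\Bigr)\in\,]0,1[.
\end{equation}
The variables $X$ and $Y$ have the same density, given by
\begin{equation}
\label{equ_marg}
p(x)=\frac{1}{NP}\int_0^N\phi_\sigma(x-u)\,q(u)\,du,
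\qquad\text{and}\qquad NP=\int_0^Nq(t)^2\,dt .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{equ_model}), the pair $(\tX,\tY)$ has density
$\frac1N\int_0^N\phi_\sigma(x-u)\phi_\sigma(y-u)\,du$ on $\R^2$.
Conditioning on $\V$ restricts this density to $[0,N[^2$ and divides it by
$P$, which is the first equality in (\ref{equ_joint}). The identity
$(x-u)^2+(y-u)^2=\frac12(y-x)^2+2\bigl(u-\frac{x+y}{2}\bigr)^2$ gives
\[
\phi_\sigma(x-u)\,\phi_\sigma(y-u)
=g(y-x)\,\phi_{\sigma/\sqrt2}\Bigl(u-\frac{x+y}{2}\Bigr).
\]
The last factor integrates to $w(x,y)$ over $u\in[0,N[$, which proves the
second equality. Finally, $p(x,y)$ is symmetric. Integrating its first
expression over $y$, and then over $x$, gives the two formulas in
(\ref{equ_marg}).
\end{proof}

Binning a measurement amounts to replacing its factor $\phi_\sigma$ in
(\ref{equ_joint}) by $q_i$. Indeed, integration over $x\in[i,i+1[$ gives
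the joint law of $(\hX,Y)$, and a further integration over $y\in[0,N[$
gives the {\em a priori} probability $\hpi_i=\pr(\hX=i)$:
\begin{equation}
\label{equ_mixed}
p(\hX=i,y)=\frac{1}{NP}\int_0^N\phi_\sigma(y-u)\,q_i(u)\,du,
\qquad
\hpi_i=\frac{1}{NP}\int_0^Nq(t)\,q_i(t)\,dt .
\end{equation}

\begin{theorem}
\label{th_lik}
For $i\in\Z_N$ and $y\in[0,N[$, the likelihood of the soft-output channel
is
\begin{equation}
\label{equ_lik}
p(y\,|\,\hX=i)=\frac{\int_0^N\phi_\sigma(y-u)\,q_i(u)\,du}
{\int_0^Nq(t)\,q_i(t)\,dt}.
\end{equation}
\end{theorem}

\begin{proof}
Take the ratio of the two expressions in (\ref{equ_mixed}).
\end{proof}

\begin{corollary}
\label{cor_pij}
For $i,j\in\Z_N$, the transition probability of the hard-output channel is
\begin{equation}
\pr(\hY=j\,|\,\hX=i)=\frac{\int_0^Nq_j(u)\,q_i(u)\,du}
{\int_0^Nq(t)\,q_i(t)\,dt}.
\end{equation}
\end{corollary}

\begin{proof}
Integration over $y\in[j,j+1[$ turns $\phi_\sigma(y-u)$ into $q_j(u)$ in
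(\ref{equ_lik}).
\end{proof}

\begin{theorem}
\label{th_app}
For $i\in\Z_N$ and $y\in[0,N[$, the a posteriori probability of bin $i$ is
\begin{equation}
\pr(\hX=i\,|\,Y=y)=\frac{\int_0^N\phi_\sigma(y-u)\,q_i(u)\,du}
{\int_0^N\phi_\sigma(y-t)\,q(t)\,dt}.
\end{equation}
\end{theorem}

\begin{proof}
Divide $p(\hX=i,y)$ in (\ref{equ_mixed}) by $p(y)$ in (\ref{equ_marg}).
\end{proof}

%%------------------------------------------------------------------
\section{Secret Key Information Rates \label{sec_rates}}

\subsection{Exact Maximal Secrecy Rate}

Since $\hX$ is a function of $X$ and $\hY$ is a function of $Y$, data
processing \cite[Ch.~2]{CT2006} gives
$I(\hX;\hY)\le I(\hX;Y)\le I(X;Y)$. Following \cite{BS2023}, we call
$I(X;Y)$ the maximal secrecy rate. Dividing all times by $N$ leaves this
rate unchanged and replaces $\sigma$ by $\sigma/N$. We therefore take a
frame of unit length throughout this section, that is, we put $N=1$ in
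(\ref{equ_model}) and (\ref{equ_q})--(\ref{equ_marg}).

\begin{theorem}
\label{th_capa}
For a unit frame and every $\sigma>0$, the maximal secrecy rate equals
\begin{align}
I(X;Y)&=h(Y)-h(Y|X)\nonumber\\
&=-\int_0^1p(y)\log p(y)\,dy
+\int_0^1p(x)\int_0^1p(y|x)\log p(y|x)\,dy\,dx,
\label{equ_IXY}
\end{align}
where, with
$q(u)=Q\bigl(\frac{-u}{\sigma}\bigr)-Q\bigl(\frac{1-u}{\sigma}\bigr)$,
\begin{equation}
\label{equ_px_py}
p(x)=\frac{\int_0^1\phi_\sigma(x-u)\,q(u)\,du}{\int_0^1q(t)^2\,dt},
\qquad
p(y)=\frac{\int_0^1\phi_\sigma(y-u)\,q(u)\,du}{\int_0^1q(t)^2\,dt},
\end{equation}
\begin{equation}
\label{equ_cond}
p(y|x)=\frac{e^{-\frac{(y-x)^2}{4\sigma^2}}}{\sqrt{4\pi\sigma^2}}\cdot
\frac{Q\Bigl(\frac{0-(x+y)/2}{\sigma/\sqrt2}\Bigr)
-Q\Bigl(\frac{1-(x+y)/2}{\sigma/\sqrt2}\Bigr)}
{\int_0^1\phi_\sigma(x-u)\,q(u)\,du}.
\end{equation}
\end{theorem}

\begin{proof}
Equation (\ref{equ_px_py}) is (\ref{equ_marg}), and (\ref{equ_cond}) is
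(\ref{equ_joint}) divided by (\ref{equ_marg}). These densities extend to
positive continuous functions on the closed unit interval or square, so
their logarithms are bounded. We may then split
$I(X;Y)=\E\log\frac{p(Y|X)}{p(Y)}$ into two finite terms, which gives
(\ref{equ_IXY}).
\end{proof}

\subsection{The Log Formula}

The only estimate that we need about the frame borders is the following.

\begin{lemma}
\label{lem_border}
For a unit frame, let $T$ be a square-integrable function of $(Z_1,Z_2)$.
Then
\begin{equation}
\label{equ_border}
\E\bigl[\,|T|\,\one_{\V^c}\bigr]\le2\sigma\sqrt{\E[T^2]}.
\end{equation}
In particular, $1-P\le2\sigma$.
\end{lemma}

\begin{proof}
A shift by $z$ moves a part of $[0,1[$ of length $\min(|z|,1)$ out of
$[0,1[$. Since $U$ is uniform and independent of the jitters,
$\pr(\V^c\,|\,Z_1,Z_2)\le|Z_1|+|Z_2|$. Hence the left side of
(\ref{equ_border}) is at most $\E|TZ_1|+\E|TZ_2|$. By the Cauchy--Schwarz
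inequality, each of these terms is at most $\sigma\sqrt{\E[T^2]}$. The last
claim is the case $T=1$.
\end{proof}

\begin{theorem}
\label{th_bound}
For a unit frame, $0<\sigma<\frac12$, and $\gamma=1/\sigma^2$,
\begin{equation}
\label{equ_bound}
\Bigl|\,I(X;Y)-\frac12\log\Bigl(\frac{\gamma}{4\pi e}\Bigr)\Bigr|
\le\frac{(2+\sqrt2)\,\sigma}{1-2\sigma}.
\end{equation}
\end{theorem}

\begin{proof}
We write
\begin{equation}
\label{equ_split}
I(X;Y)=\E\log g(Y-X)+J-K,
\qquad
J=\E\log\frac{p(Y|X)}{g(Y-X)},\quad K=\E\log p(Y).
\end{equation}

(i) \emph{The term $J-K$.} Here $K$ is the relative entropy of the law of
$Y$ with respect to the uniform law on $[0,1[$. Likewise, $J$ is the
average over $X$ of the relative entropy of $p(\cdot\,|X)$ with respect to
the probability density $g(\cdot-X)$. So $J\ge0$ and $K\ge0$. Since $X$ and
$Y$ have the same law, we also have $K=\E\log p(X)$. By (\ref{equ_joint}),
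$p(x,y)\le g(y-x)/P$. Therefore
\begin{equation}
\label{equ_JK}
|J-K|\le J+K=\E\log\frac{p(X,Y)}{g(Y-X)}
\le\log\frac1P\le\frac{1-P}{P}\le\frac{2\sigma}{P},
\end{equation}
where the last inequality is from Lemma~\ref{lem_border}.

(ii) \emph{The term $\E\log g(Y-X)$.} Let
$L=\frac12\log\frac{\gamma}{4\pi e}$ and $T=\log g(Z_2-Z_1)-L$. Then
$T=\frac12(1-G^2)$, where $G=(Z_2-Z_1)/(\sqrt2\sigma)$ is standard normal.
Thus $\E[T]=0$ and $\E[T^2]=\frac12$. Since $\tY-\tX=Z_2-Z_1$, we get
\begin{equation}
\label{equ_T}
\bigl|\E\log g(Y-X)-L\bigr|
=\frac{\bigl|\E[T\one_{\V}]\bigr|}{P}
=\frac{\bigl|\E[T\one_{\V^c}]\bigr|}{P}
\le\frac{\sqrt2\,\sigma}{P},
\end{equation}
using $\E[T]=0$ and then Lemma~\ref{lem_border}.

Adding (\ref{equ_JK}) and (\ref{equ_T}), and using $P\ge1-2\sigma$, proves
(\ref{equ_bound}).
\end{proof}

\begin{corollary}
\label{cor_log}
For a unit frame, as $\gamma\to\infty$,
\begin{equation}
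\label{equ_log}
I(X;Y)=\frac12\log\Bigl(\frac{\gamma}{4\pi e}\Bigr)
+\mathcal{O}\bigl(\tfrac{1}{\sqrt\gamma}\bigr).
\end{equation}
In particular, for every $\alpha\in\,]0,1[$,
\begin{equation}
\label{equ_log_BS}
I(X;Y)=\bigl(1+\mathcal{O}(\tfrac{1}{\sqrt\gamma})\bigr)\cdot
\frac12\log\Bigl(\frac{\gamma}{4\pi e}\Bigr)
+\mathcal{O}\bigl((\tfrac{1}{\sqrt\gamma})^\alpha\bigr)
\sim\frac12\log\Bigl(\frac{\gamma}{4\pi e}\Bigr).
\end{equation}
\end{corollary}

\begin{proof}
For $\sigma\le\frac14$, the right side of (\ref{equ_bound}) is less than
$7\sigma\le7\sigma^\alpha$, while the logarithm tends to infinity.
\end{proof}

Equation (\ref{equ_log_BS}) is the statement in \cite{BS2023}.
Theorem~\ref{th_bound} can also be used at a fixed noise level. For
example, at $\gamma=40$~dB the log formula gives $4.097$ bits per photon
pair, with an error below $0.051$ bit. For a frame of length $N$ and
$\sigma<N/2$, rescaling shows that $I(X;Y)$ is within
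$(2+\sqrt2)\sigma/(N-2\sigma)$ nats of
$\frac12\log\frac{N^2\gamma}{4\pi e}$. We do not claim that the constant
$2+\sqrt2$ is optimal.

\subsection{Non-Gaussian Jitter}

This subsection is not needed for the results above. It records how little
of the Gaussian assumption the proof of Theorem~\ref{th_bound} uses.

\begin{proposition}
\label{prop_general}
For a unit frame, let the jitters in (\ref{equ_model}) be i.i.d.\ with a
density $\psi$ and with $\E[Z_1^2]=\sigma^2<\frac14$. Let $g$ now be the
density of $Z_2-Z_1$, and assume that $\log g(Z_2-Z_1)$ has a finite
variance $v^2$, $v\ge0$. Then
\begin{equation}
\bigl|\,I(X;Y)+h(Z_2-Z_1)\bigr|\le\frac{2(1+v)\,\sigma}{1-2\sigma}.
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lem_border} used only $\E[Z_1^2]=\E[Z_2^2]=\sigma^2$, so it
still holds. The density of $(X,Y)$ is symmetric and satisfies
\[
p(x,y)=\frac1P\int_0^1\psi(x-u)\,\psi(y-u)\,du
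\le\frac1P\int_{\R}\psi(x-u)\,\psi(y-u)\,du=\frac{g(y-x)}{P}.
\]
The relative entropies $J$ and $K$ are well defined in $[0,\infty]$, and
$J+K\le\log(1/P)$ as before, so both are finite. The variable
$\log g(Y-X)$ is integrable by assumption. Hence (\ref{equ_split}) and
(\ref{equ_JK}) remain valid. In step (ii), take $L=-h(Z_2-Z_1)$. Then
$\E[T]=0$ and $\E[T^2]=v^2$, and the bound in (\ref{equ_T}) becomes
$2v\sigma/P$. We conclude as in Theorem~\ref{th_bound}.
\end{proof}

If $\psi$ is log-concave, then so is $g$, because convolution preserves
log-concavity \cite{Prekopa1973}. A theorem of Nguyen and of Wang (see
\cite[Th.~2.3]{FMW2015}) states that $\mathrm{Var}(\log f(W))\le n$
whenever $W$ has a log-concave density $f$ on $\R^n$. Thus $v\le1$ for
every log-concave jitter, and for $\sigma<\frac12$ the error is at most
$4\sigma/(1-2\sigma)$.

%%------------------------------------------------------------------
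\section{Conclusions}

The channel laws and the maximal secrecy rate found by Boutros and Soljanin
for TE-QKD with Gaussian jitter all follow from the joint density of the
two retained measurements. Their log formula needs only the symmetry of
this density, its upper bound $g(y-x)/P$, and the observation that a jitter
$z$ pushes a photon out of a unit frame with probability at most $|z|$.
These facts give an explicit error of order $\sigma$. The model leaves out
dark counts, detector downtime, and any side information held by the
eavesdropper, and our results do not cover those effects.

%%------------------------------------------------------------------
\end{document}
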